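# Asking without Telling: Private, Error-free Learning of Parsers from Realizable User Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

A parser that asks for a demonstration only when it is uncertain needs no outside annotator, but each decision not to ask reveals something about earlier users. We study how many extra demonstrations it takes to close this leak. We assume that the users' parses are consistent with a known class, and we require a parser that never returns a wrong parse and is differentially private against all other users. Our algorithm trains on demonstrations and on its own confident answers, and it randomly lowers the weights of influential examples. It makes polynomially many calls to an oracle that tells whether given examples determine a parse. For every class and constant privacy level, its worst-case number of requests is within a polylogarithmic factor of the non-private optimum, for both adversarial and i.i.d. questions. On individual distributions, privacy at most squares the number of requests, up to logarithms and given a bound on that number. We prove that the square is unavoidable.

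## 1 Introduction

Yao et al. (2020) proposed that a deployed semantic parser learn directly from its users. Their algorithm, NEIL, requests a demonstration when it is uncertain and treats its confident decisions as training data. They hoped for three things: accuracy approaching the user's, few annotations, and lower privacy risk.

Keeping annotators away from the data does not hide it from other users. Suppose Alice teaches the parser a sensitive phrase. Bob can later submit that phrase and watch whether the parser asks about it. Randomizing the answers does not help if we also want accuracy, because a wrong parse executed without consultation is unlikely to be noticed.

In this paper, we ask whether the three goals are compatible. We assume *realizable* users, whose parses agree with some member of a known class. The parser must be *error-free*: whenever it does not ask, it is right. It must also be $(\varepsilon,\delta)$-differentially private for each question, against adaptive collusion by everyone else. We count its requests over $n$ questions.

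| Questions | Without privacy | With privacy (this work) |
|---|---|---|
| Adversarial, eluder dimension $B\le n$ | $B$ | $\tilde\Theta(B)$ |
| Worst i.i.d. distribution, star number $s\le n$ | $\tilde\Theta(s)$ | $\tilde\Theta(s)$ |
| An individual distribution | $\mathrm{OPT}$ | $\tilde O(\mathrm{OPT}^2)$ |
| Finite class $\mathcal H$, disagreement coefficient $\vartheta$ | $\tilde O(\vartheta\log\lvert\mathcal H\rvert)$ | $\tilde O(\vartheta^2\log\lvert\mathcal H\rvert)$ |

Here $\varepsilon$ is constant and tildes hide powers of $\log(n/\delta)$. The first two rows hold for every class, with one setting of the algorithm. The last two assume that $\mathrm{OPT}$ or $\vartheta$ is known, and we show that their exponent 2 cannot be lowered. No bound depends on the length of a parse or on the number of possible parses.

The usual approach is a noisy vote among $k$ learners trained on disjoint data. That vote is uncertain about $kB$ times, and composition then requires $k\gtrsim\sqrt{kB}$, which leads to $B^2$ requests. We instead let each example lose weight according to its own influence. The difficulty is that this influence depends on the other examples, so one user can start a cascade of weight changes. Our main technical result is that suitably correlated noise hides the whole cascade.

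## 2 Related Work

**Learning by Asking.** Error-free learning with abstention goes back to Rivest and Sloan (1988). It includes the CAL algorithm (Cohn et al., 1994) and the KWIK model (Li et al., 2008). Its cost is governed by the eluder dimension (Russo and Van Roy, 2013) and the star number (Hanneke and Yang, 2015), and we reuse a compression argument from the latter work. Sekhari et al. (2023) give query bounds for selective imitation learning. These works do not consider privacy.

**Private Prediction.** Our privacy definition is from Kaplan et al. (2023), the closest earlier work. They turn a mistake bound $M$ into a private mistake bound $\tilde O(M^2/\varepsilon^2)$. Naor et al. (2023) retrain on incoming queries, with sample complexity quadratic in the VC dimension. Sanyal (2026) obtains horizon-independent mistake bounds, and Moran and Yan (2026) give nearly linear private PAC learning of Littlestone classes. Liu et al. (2021) use active learning to choose which public points to submit to private teachers. All of these learners may err. We know of no earlier characterization of private *error-free* learning.

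**Per-record Accounting.** Feldman and Zrnic (2021) and Kaplan et al. (2021) retire records whose individual budgets run out. Their charges depend only on the record and on public information, so no cascade arises. We also draw on the stability of bagging (Soloff et al., 2024) and on privacy from hidden noise (Feldman et al., 2018). Our main lemma uses Gaussian integration by parts with an adapted control, as in Hairer and Mattingly (2006). Our quadratic lower bound adapts the fingerprinting method (Bun et al., 2014; Dwork et al., 2015).

## 3 Preliminaries

Let $\mathcal X$ be a countable set of questions and $\mathcal Y$ a finite set of parses. Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have at least two members. In round $t\le n$, a user holds an example $(x_t,y_t)$. The parser sees $x_t$ and outputs $o_t\in\mathcal Y\cup\{\bot\}$. The output $\bot$ is a *request*, and only then does the parser receive $y_t$.

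A stream is *realizable* if some $h\in\mathcal H$ agrees with all its examples. A parser is *error-free* if, on every realizable stream, $o_t\in\{y_t,\bot\}$ for all $t$ with probability one.

For a collection $J$ of examples, put $\mathrm{Det}(J,x)=y$ if some $h\in\mathcal H$ agrees with $J$ and every such $h$ has $h(x)=y$. We then say that $J$ *determines* $x$. Otherwise put $\mathrm{Det}(J,x)=\bot$. Within a realizable stream, enlarging $J$ keeps a determined question determined.

**Privacy.** An adversary chooses the examples adaptively and sees the outputs. In one round of its choice it supplies two examples. A secret bit $b$ selects one, and that round's output is hidden. Let $P_b$ be the law of the adversary's view. The parser is *$(\varepsilon,\delta)$-private* if
$$P_b(E)\le e^\varepsilon P_{1-b}(E)+\delta$$
for every adversary, event $E$ and bit $b$. The examples need not be realizable. The parser's memory is not part of the view. Throughout, $n\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

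**Example.** In NEIL, a parse consists of $T$ actions chosen by a policy. One request can be carried out with at most $T$ step-level questions to the user. Our privacy guarantee covers that entire exchange.

## 4 Learning Privately from User Interaction

### 4.1 A Bagging Formulation

We use the parameters
$$q=\Big\lceil10\ln\frac n{\varepsilon\delta}\Big\rceil,\quad K=q^3,\quad\lambda=\frac{72q}{\varepsilon},\quad W=2^{12}q^5\lambda^4,\quad p_0=\frac1{2^{11}qKW},$$
and a sampling rate $0<p\le p_0$. Note that $q\ge14$ and $1/p_0=O(q^{13}/\varepsilon^4)$.

Each stored example, or *record*, $i$ has a hidden log-weight $z_i<1$. A *bag* $R$ contains each record independently with probability $\pi_i=pe^{z_i}$. For the current question $x$, let $\varphi(R)$ be the one-hot vector of $\mathrm{Det}(R,x)$ in $\mathbb R^{\mathcal Y\cup\{\bot\}}$. The parser's confidence vector is
$$F=\mathbb E\,\varphi(R).$$
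We replace the usual confidence threshold by a smooth gate:
$$G(y\mid F)=\eta\big((2F_y-1)_+\big),\qquad \eta(u)=\frac{u^q}{u^q+(1-u)^q}.$$
At most one parse has positive probability under $G$. The remaining probability goes to $\bot$.

### 4.2 Influence-based Reweighting

Let $\Delta_i\varphi(R)=\varphi(R\cup\{i\})-\varphi(R\setminus\{i\})$. Form a second bag $R'$ from $R$ as follows. Independently for each $i$, keep its membership with probability $W\pi_i/(1-\pi_i)$, and otherwise resample it. The *influence matrix* is
$$C_{ij}=W\pi_i\pi_j\,\mathbb E\langle\Delta_i\varphi(R),\Delta_j\varphi(R')\rangle .$$
It is positive semidefinite (Appendix A.1). Its diagonal sets how much weight each record loses, and the full matrix is the covariance of the noise.

To keep log-weights below 1, we apply a map $\chi$ to each coordinate, with $\chi(u)=u$ for $u\le0$ and $\chi(u)=1-e^{-u}$ for $u>0$.

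> **Algorithm 1.** Start with no records. For $t=1,\dots,n$:
>
> 1. Receive $x_t$. Estimate $F$ and $C$ by sampling bags (Appendix A.3).
> 2. Output $o_t\sim G(\cdot\mid F)$.
> 3. Independently, update $z\leftarrow\chi\big(z-K\operatorname{diag}C+\mathcal N(0,C)\big)$.
> 4. Store $(x_t,y_t)$ if $o_t=\bot$, and $(x_t,o_t)$ otherwise. Give the new record log-weight $-1$.

## 5 Theoretical Analysis

We first identify the cost of error-free learning without privacy, and then compare Algorithm 1 with it. Full derivations are in the appendices.

### 5.1 Cost Function for Analysis

The *cost* of a parser is its expected number of requests. We use four quantities.

- The *eluder dimension* $B$ is the greatest length of a realizable sequence in which no question is determined by the earlier examples.
- The *star number* $s$ is the greatest size of a realizable set in which no question is determined by the other examples.
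- For questions drawn i.i.d. from $\mathcal D$ and labeled by $h^*\in\mathcal H$, $\mathrm{OPT}$ is the expected number of questions not determined by the earlier examples.
- In the same setting, let $U_r$ be the set of $x$ such that $h(x)\ne h^*(x)$ for some $h\in\mathcal H$ with $\mathcal D(h\neq h^*)\le r$. The *disagreement coefficient* is $\vartheta=\max\{1,\sup_{r\ge1/n}\mathcal D(U_r)/r\}$.

If $\mathcal H$ is generated by deterministic step-level policies, then $B$ and $s$ are at most their step-level counterparts. To see this, take for each example a policy witnessing that it is undetermined, and select the first state at which that policy leaves the gold parse. The selected states form a step-level sequence or set of the required kind.

### 5.2 Cost Bound of the Non-private Approach

The following facts are standard.

**Proposition 5.1.** *The least cost of an error-free parser is $\min(B,n)$ over worst-case realizable streams, and $\mathrm{OPT}$ on a given distribution and target. Some distribution and target have $\mathrm{OPT}\ge\min(s,n)/2$.*

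Indeed, any answer to an undetermined question is wrong on some realizable stream, and it suffices to ask on exactly those questions. For the last claim, use the uniform distribution on $\min(s,n)$ points of a star.

### 5.3 Cost Bound of the Private Algorithm

**Theorem 5.2.** *For every class and every $p\le p_0$, Algorithm 1 is error-free and $(\varepsilon,\delta)$-private. It uses $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ calls to $\mathrm{Det}$ and real-number operations, including sampling and symmetric eigendecomposition.*

**Theorem 5.3.** *With $p=p_0$, Algorithm 1 has cost*

*(a) $O(Bq^{13}/\varepsilon^4)$ on realizable streams, even adaptively chosen ones;*

*(b) $O(sq^{15}/\varepsilon^4)$ on i.i.d. questions, for every distribution and every target in $\mathcal H$.*

By Proposition 5.1, both bounds are optimal for every class up to a factor $\mathrm{poly}(q/\varepsilon)$. A lower sampling rate gives bounds that adapt to the distribution.

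**Theorem 5.4.** *Let $m\ge1$ and $p=p_0/m$. On i.i.d. questions with a target in $\mathcal H$, Algorithm 1 has cost*

*(a) $O(m^2q^{13}/\varepsilon^4)$ if $\mathrm{OPT}\le m$;*

*(b) $O(m^2q^{14}\ln(n|\mathcal H|)/\varepsilon^4)$ if $\mathcal H$ is finite and $\vartheta\le m$.*

### 5.4 Lower Bounds

**Theorem 5.5.**

*(a) Suppose $k=\lfloor\varepsilon^{-1}\ln(\varepsilon/(2\delta))\rfloor\ge1$. For every class, every error-free $(\varepsilon,\delta)$-private parser has cost at least $\frac k2(\min(B,\lfloor n/k\rfloor)-1)$ on some realizable stream.*

*(b) For every sufficiently large $n$, there is a binary class of size $n^3+1$ with the following property. Every error-free $(1,n^{-2})$-private parser has cost at least $n/2$ on some distribution and target for which*
$$\mathrm{OPT}=O(\sqrt n\,\log^{3/2}n)\quad\text{and}\quad\vartheta=O(\sqrt{n\log n}).$$

**Remarks.** Part (a) shows that some multiplicative overhead is necessary in Theorem 5.3(a). Part (b) shows that both squares in Theorem 5.4 are necessary. In its construction, a few users supply the examples that settle almost everyone else's questions, and a private parser cannot rely on them that heavily.

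Keeping the model hidden is also essential. Thresholds on the rationals have $s=2$, so polylogarithmically many requests suffice on i.i.d. questions. Yet no private PAC learner that publishes its hypothesis exists for this class (Alon et al., 2019).

## 6 Conclusion and Future Work

For realizable users, a parser can be private and error-free at nearly the non-private worst-case annotation cost. On favorable distributions the price can be quadratic.

These results are theoretical. The constants and the powers of $q$ and $1/\varepsilon$ are far from practical, and we have not determined the optimal powers. Our privacy proof applies to any deterministic base parser in place of $\mathrm{Det}$. Correctness and the cost bounds do require $\mathrm{Det}$, which may be expensive to compute. Noisy users remain an open direction.

## References

- Alon, Livni, Malliaris and Moran. 2019. Private PAC learning implies finite Littlestone dimension. *STOC*.
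- Bun, Ullman and Vadhan. 2014. Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Cohn, Atlas and Ladner. 1994. Improving generalization with active learning. *Machine Learning*.
- Daniels. 1945. The statistical theory of the strength of bundles of threads. I. *Proc. Royal Society A*.
- Dwork, Smith, Steinke, Ullman and Vadhan. 2015. Robust traceability from trace amounts. *FOCS*.
- Feldman, Mironov, Talwar and Thakurta. 2018. Privacy amplification by iteration. *FOCS*.
- Feldman and Zrnic. 2021. Individual privacy accounting via a Rényi filter. *NeurIPS*.
- Hairer and Mattingly. 2006. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Annals of Mathematics*.
- Hanneke and Yang. 2015. Minimax analysis of active learning. *JMLR*.
- Kaplan, Mansour, Moran, Nissim and Stemmer. 2023. On differentially private online predictions. arXiv:2302.14099.
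- Kaplan, Mansour and Stemmer. 2021. The sparse vector technique, revisited. *COLT*.
- Li, Littman and Walsh. 2008. Knows what it knows: A framework for self-aware learning. *ICML*.
- Liu, Zhu, Chaudhuri and Wang. 2021. Revisiting model-agnostic private learning: Faster rates and active learning. arXiv:2011.03186.
- Moran and Yan. 2026. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.
- Naor, Nissim, Stemmer and Yan. 2023. Private everlasting prediction. arXiv:2305.09579.
- Pinelis. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*.
- Powers and Størmer. 1970. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*
- Rivest and Sloan. 1988. Learning complicated concepts reliably and usefully. *AAAI*.
- Russo and Van Roy. 2013. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
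- Sanyal. 2026. Private online learning and prediction for Littlestone classes. arXiv:2610.06822.
- Sekhari, Sridharan, Sun and Wu. 2023. Selective sampling and imitation learning via online regression. arXiv:2307.04998.
- Soloff, Barber and Willett. 2024. Bagging provides assumption-free stability. *JMLR*.
- Yao, Tang, Yih, Sun and Su. 2020. An imitation game for learning semantic parsers from user interaction. *EMNLP*.

## A Privacy Analysis

We first analyze the *ideal* algorithm, which uses $F$ and $C$ exactly. Appendix A.2 shows that its future outputs are insensitive to its current weights. Appendix A.3 handles approximation, and Appendix A.4 removes one user.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Put
$$\theta=6pW\le\frac1{256qK},\qquad a=\operatorname{diag}C,\qquad\alpha=\operatorname{tr}C.$$

### A.1 Basic Estimates

**A distance between laws.** Define $d(P,P')=\sup_E|P(E)^{1/q}-P'(E)^{1/q}|$. If $d(P,P')\le\varepsilon/(3q)$, then
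$$P(E)\le e^\varepsilon P'(E)+e^{1-q}.\tag{1}$$
Indeed, $M=\max(P'(E),e^{-q})$ satisfies $M^{1/q}\ge1/e$. Hence $P(E)\le M(1+e\varepsilon/(3q))^q\le e^\varepsilon M$. Note that $e^{1-q}\le\min(\delta,1/n)$.

**Moments.** For a standard Gaussian vector $\xi$ and a fixed matrix $M$, we have $\|M\xi\|_q\le\sqrt q\,|M|$. For a fixed vector $x$ and a centered random vector $Y$,
$$\|x+Y\|_q^2\le|x|^2+q\|Y\|_q^2\tag{2}$$
(see Pinelis, 1994). To verify this, note that $u\mapsto\|x+uY\|_q^2$ has derivative zero at $0$. By Hölder's inequality its second derivative is at most $2(q-1)\|Y\|_q^2$.

**The gate.** The map $F\mapsto(G(o\mid F)^{1/q})_o$ is 16-Lipschitz from the simplex to $\ell_q$. When $F_y\ge1/2$, its entries at $y$ and $\bot$ are the $\ell_q$-normalization of $(2F_y-1,\,2-2F_y)$. This vector is 4-Lipschitz in $F_y$ and has norm at least $1/2$, so normalization contributes another factor of at most 4. When no parse has $F_y>1/2$, the map is constant.

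**Weights rarely rise.** Let $\tilde z_i$ be the updated log-weight before $\chi$ is applied. Given the past, $\tilde z_i\sim\mathcal N(z_i-Ka_i,a_i)$. Since $\chi(u)\le u$, for $0\le\kappa\le2K$ we get
$$\mathbb E[e^{\kappa\chi(\tilde z_i)}\mid\text{past}]\le\mathbb E[e^{\kappa\tilde z_i}\mid\text{past}]\le e^{\kappa z_i}.\tag{3}$$

**Fourier expansion.** For a set $A$ of records, let $f_A=(\prod_{i\in A}\partial_{z_i})F$. Since $F$ is multilinear in $\pi$, we have $\partial_{z_i}f_A=f_A$ for $i\in A$. Expand $\varphi$ in the orthonormal basis
$$\psi_A(R)=\prod_{i\in A}\frac{\mathbf 1[i\in R]-\pi_i}{\sqrt{\pi_i(1-\pi_i)}}.$$
Then $f_A=\hat\varphi(A)\prod_{i\in A}\sqrt{\pi_i/(1-\pi_i)}$, and $\pi_i/(1-\pi_i)\le6p$. Parseval's identity gives
$$\sum_{A\ne\emptyset}(6p)^{-|A|}|f_A|^2\le1-|F|^2.\tag{4}$$

The expectation $\mathbb E\,\psi_A(R)\psi_{A'}(R')$ equals $\prod_{i\in A}W\pi_i/(1-\pi_i)$ if $A=A'$, and zero otherwise. Expanding $\Delta_i\varphi$ in the same basis therefore yields
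$$C_{ij}=\sum_{A\not\ni i,j}W^{|A|+1}\langle f_{A\cup i},f_{A\cup j}\rangle .$$
Thus $C=\sigma\sigma^\top$, where row $i$ of $\sigma$ has one block for each set $A$. That block is $W^{(|A|+1)/2}f_{A\cup i}$ if $i\notin A$, and zero otherwise. Using (4) and $j\theta^j\le\theta$, we obtain
$$a_i=\sum_{A\ni i}W^{|A|}|f_A|^2,\qquad\alpha\le\theta(1-|F|^2).\tag{5}$$

### A.2 Insensitivity to the Weights

A *script* specifies, as a function of the earlier outputs, each round's one-hot-valued function $\varphi$ and whether a record is added. A deterministic adversary together with its secret bit defines a script.

**Lemma A.1.** *Fix a script and an output history. Let $P_z$ be the law of the remaining outputs of the ideal algorithm when its current log-weights are $z$. Then*
$$d(P_z,P_{z'})\le\frac{2|z-z'|}{\lambda q}.$$

*Proof.* Start from $z+u(z'-z)$, where $u\in[0,1]$, and call the resulting law $P^u$. Write the noise in round $t$ as $\sigma_t\xi_t$, with independent standard Gaussian vectors $\xi_t$.

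*Step 1: a formula for the derivative.* Fix the remaining outputs. Their probability is $\mathbb E_\xi\Lambda$, where $\Lambda=\prod_tG(o_t\mid F_t)$. Put $\gamma=1/(4q^2\lambda^2)$, and let $z^{(t)}$ be the log-weights at the start of round $t$. Define
$$D=\partial_u+\sum_t\langle c_t,\nabla_{\xi_t}\rangle,\qquad v_t=Dz^{(t)},\qquad c_t=-\gamma\sigma_t^\top v_t .$$
This is a valid recursion, because $z^{(t)}$ depends only on $u$ and on earlier noise. The initial value of $v$ is $z'-z$. In one round, $v$ becomes
$$v-K\,Da-\gamma Cv+(D\sigma)\xi,\tag{6}$$
and each coordinate is then multiplied by a value of $\chi'$, which lies in $(0,1]$. A new record has $v_i=0$.

Let $\ell_t=DG(o_t\mid F_t)/G(o_t\mid F_t)$, with $\ell_t=0$ if the denominator vanishes. The gate's derivative is zero wherever the gate is zero, so $D\Lambda=\Lambda\sum_t\ell_t$.

The function $\Lambda$ is continuously differentiable, and its derivatives and the $c_t$ grow at most polynomially in $\xi$. Since $c_t$ does not depend on $\xi_t$, Gaussian integration by parts gives
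$$\mathbb E_\xi\langle c_t,\nabla_{\xi_t}\Lambda\rangle=\mathbb E_\xi[\langle c_t,\xi_t\rangle\Lambda].$$
Summing over the output sequences in an event $E$, we obtain
$$\frac{d}{du}P^u(E)=\mathbb E[\mathbf 1_E\,S],\qquad S=\sum_t\big(\ell_t-\langle c_t,\xi_t\rangle\big).\tag{7}$$
This expectation is over the actual joint law of noise and outputs.

*Step 2: estimates for one round.* Condition on the past. Put $v(A)=\sum_{i\in A}v_i$ and $g_A=\sum_{i\notin A}v_if_{A\cup i}$, so that
$$Df_A=v(A)f_A+g_A .$$
Define
$$U=\sum_{A\ne\emptyset}W^{|A|}|Df_A|^2,\qquad Q=v^\top Cv=\sum_AW^{|A|+1}|g_A|^2,$$
$$M=|D\sigma|^2=\sum_A|A|\,W^{|A|}|Df_A|^2 .$$
The key inequality says that the drift contracts, up to a small multiple of $Q$. By (5),
$$\langle v,Da\rangle=2\sum_{A\ne\emptyset}W^{|A|}\langle Df_A-g_A,\,Df_A\rangle\ge U-Q/W.\tag{8}$$
Since $a_i$ is the squared norm of row $i$ of $\sigma$, and $DF=g_\emptyset$, we also have
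$$|Da|^2\le4\theta M,\qquad|Cv|^2\le\theta Q,\qquad|DF|^2\le Q/W.\tag{9}$$

For $j\ge1$, Cauchy–Schwarz and (4) give
$$\sum_{|A|=j}|Df_A|^2\le\big(2j(6p)^j+2(j+1)(6p)^{j+1}\big)|v|^2\le4j(6p)^j|v|^2 .$$
Split $M$ at $|A|=q$, and use $4\sum_{j>q}j^2\theta^j\le8(3\theta)^{q+1}$. This yields
$$M\le qU+\frac{e^{-q}}{2q^2}|v|^2.\tag{10}$$

*Step 3: a potential.* Let $X=(v,\lambda S')$, where $S'$ is the current partial sum in (7). By (8) and (9), the conditional mean of (6) has squared norm at most
$$|v|^2-2KU+2KQ/W-2\gamma Q+8K^2\theta M+2\gamma^2\theta Q .$$
The random part of the update of $X$ is $Y=\big((D\sigma)\xi,\ \lambda(\ell-\langle c,\xi\rangle)\big)$, which is centered. The gate estimate gives $\|\ell\|_q\le16q|DF|$, and $|c|^2=\gamma^2Q$. Hence
$$\|Y\|_q^2\le qM+\lambda^2\big(512q^2/W+2q\gamma^2\big)Q .$$
The factors $\chi'$ can only reduce the norm. By (2), the next value $X^+$ therefore satisfies, conditionally,
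$$\|X^+\|_q^2\le|X|^2-2KU+(q^2+8K^2\theta)M+\Big(\frac{2K}W+2\gamma^2\theta+\frac{512q^3\lambda^2}W+2q^2\lambda^2\gamma^2-2\gamma\Big)Q .$$
Each of the four positive terms in the last bracket is at most $\gamma/2$. Also $q^2+8K^2\theta\le2q^2$. With (10) and $K=q^3$, this leaves
$$\|X^+\|_q^2\le(1+e^{-q})|X|^2 .$$

Iterating over at most $n$ rounds gives $\|S\|_q\le2|z-z'|/\lambda$. By (7) and Hölder's inequality,
$$\Big|\frac d{du}P^u(E)\Big|\le\frac{2|z-z'|}{\lambda}\,P^u(E)^{1-1/q}.$$
Integrating over $u\in[0,1]$ proves the lemma. ∎

### A.3 Approximate Runs

Put $\beta=(\varepsilon/(500q^2n^2))^2$.

**Lemma A.2.** *Suppose that a run of a script uses a probability vector $\hat F$ and a positive semidefinite matrix $\hat C$ in place of $F$ and $C$. They may depend on additional hidden state. Suppose that in each round the random variable $|\hat F-F|+|\hat C-C|$ has $L^q$ norm at most $\beta$, where $F$ and $C$ are evaluated at this run's weights. Then the run's output law is within $d$-distance $\varepsilon/(24q)$ of the ideal one.*

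*Proof.* Consider two hybrids that are approximate before round $t$ and ideal after it, and that differ only in round $t$. Couple their noise in that round as $\hat C^{1/2}\xi$ and $C^{1/2}\xi$. The Powers–Størmer (1970) inequality bounds $|\hat C^{1/2}-C^{1/2}|^2$ by the trace norm of $\hat C-C$, hence by $\sqrt n\,|\hat C-C|$. So the updated log-weights differ by at most $K\beta+(q\sqrt n\beta)^{1/2}$ in $L^q$.

In either hybrid, $\Pr(E)^{1/q}$ is the $L^q$ norm of
$$(\text{gate probability of }o)^{1/q}\cdot\Pr(E\mid\text{history},\,o,\,\text{updated weights})^{1/q},$$
with counting measure on $o$. By Minkowski's inequality, the gate estimate and Lemma A.1, the two values differ by at most
$$16\beta+\frac2{\lambda q}\Big(K\beta+(q\sqrt n\beta)^{1/2}\Big)\le18qn\sqrt\beta .$$
Summing over the $n$ rounds gives $18\varepsilon/(500q)\le\varepsilon/(24q)$. ∎

We can now specify Step 1 of Algorithm 1. Draw $\lceil16qn^2/\beta^2\rceil$ independent pairs $(R,R')$, and average the expressions that define $F$ and $C$. Project the matrix onto the symmetric positive semidefinite cone, which cannot increase its Frobenius error.

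A sampled vector has norm 1, and a sampled matrix has norm at most $n$. Iterating (2) shows that the total error is at most $\beta$ in $L^q$. Each pair takes $O(n)$ calls to $\mathrm{Det}$, and the vectors can be stored sparsely. This proves the efficiency claim of Theorem 5.2.

On a realizable stream, if all stored records are correct, then every bag returns $y_t$ or $\bot$. The gate cannot output any other parse, so the new record is correct too. By induction, both Algorithm 1 and its ideal version are error-free.

### A.4 Removing One User

Fix the adversary's coins and the secret bit. We change the run in three steps and track the $d$-distance between the adversary's views.

1. Replace Algorithm 1 by its ideal version. By Lemma A.2 this costs at most $\varepsilon/(24q)$.

2. In the challenge round, replace the update by $z\leftarrow\chi(z)$, and start the challenge record at $-3q$ instead of $-1$. The omitted drift and noise have $L^q$ norm at most $K\theta+\sqrt{q\theta}\le1$. The log-weights therefore change by at most $3q$ in $L^q$. Condition on the history, including the hidden output, and apply Lemma A.1 and Minkowski's inequality. The cost is at most $6/\lambda=\varepsilon/(12q)$.

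3. Delete the challenge record $i$. The result is an ideal run of a script whose challenge round has constant output $\bot$ and adds no record. We regard the run of Step 2 as an approximate run of this script, with record $i$ as hidden state. That record enters $R$ or $R'$ with probability at most $2\pi_i$. So it changes $F$, and each entry of $C$ between other records, by at most $e^{z_i}$. By (3), the error has $L^q$ norm at most $2ne^{-3q}\le\beta$. Lemma A.2 bounds the cost by $\varepsilon/(24q)$.

The final run does not depend on the secret bit. Hence $d(P_0,P_1)\le\varepsilon/(3q)$. Applying (1) and averaging over the adversary's coins completes the proof of Theorem 5.2. ∎

## B Cost Analysis

Consider the ideal algorithm on a realizable stream. Let $r_t=1-F_{y_t}$ be the probability that the bag of round $t$ fails to determine $x_t$. Put
$$\rho=\mathbb E\sum_tr_t,\qquad\bar p=pe^{-2}.$$
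The gate asks with probability at most $4r_t$. This is trivial for $r_t\ge1/4$, and otherwise follows from $1-\eta(u)\le2(1-u)$ for $u\ge1/2$. By Lemma A.2 and (1), Algorithm 1 therefore has cost at most $12\rho+1$. It remains to bound $\rho$.

### B.1 Few Records Wear Out

Call a record *worn* if its log-weight ever falls below $-2$, and let $N$ be the number of worn records. Until a record is worn, it enters each bag with probability at least $\bar p$.

**Lemma B.1.** $\mathbb EN\le6K\theta\rho+1$.

*Proof.* By (3), the probability that $\chi$ ever alters coordinate $i$ is at most $ne^{-2K}\le1/n$. If it never does, then at all times
$$z_i+1=-KV_i+M_i.$$
Here $V_i$ is the running sum of $a_i$, and $M_i$ is a martingale with conditionally Gaussian increments and accumulated variance $V_i$.

Wearing out then requires $KV_i\ge1/2$ or $M_i\le-1/2$ at some time. By Markov's and Doob's inequalities, this has probability at most $(2K+4)\,\mathbb EV_i\le3K\,\mathbb EV_i$, where $V_i$ takes its final value. Sum over $i$, and use $\alpha_t\le2\theta r_t$, which follows from (5). ∎

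### B.2 Adversarial Questions

Fix a completed run. Let $\bar R$ contain each record that was never worn, independently with probability $\bar p$. Let $\bar r_t$ be the probability that the members of $\bar R$ preceding round $t$ fail to determine $x_t$. By monotonicity, $r_t\le\bar r_t$.

At most $B$ members of $\bar R$ are undetermined by its earlier members. The expected number of such members is $\bar p\sum_{t\text{ not worn}}\bar r_t$. Hence $\sum_tr_t\le B/\bar p+N$ in every run.

Lemma B.1 now gives $\rho\le2B/\bar p+2$. This proves Theorem 5.3(a). ∎

### B.3 Independent Questions

Fix $t\ge2s+1$. For a set $I$ of earlier records, let $\mu_I$ be the $\mathcal D$-mass of the questions that $I$ does not determine. Let $b_I$ count the earlier records whose questions $I$ does not determine.

Every bag has a minimal subset $I$ with the same consistent hypotheses. No member of $I$ is determined by the others, so $|I|\le s$. There are at most $n^s$ index sets of size at most $s$. Put $L=(s+1)\ln n$. We use two union bounds over these sets.

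- The records outside $I$ are independent of those in $I$. By the Chernoff bound, with probability at least $1-1/n$, every such set satisfies $(t-1-s)\mu_I\le2b_I+8L$.
- A bag represented by $I$ contains none of the $b_I$ records that $I$ fails to determine. Given the past, the bag avoids them with probability at most $e^{-\bar p(b_I-N_t)}$, where $N_t\le N$ counts the records already worn. So with probability at least $1-1/n$, the set representing the bag has $b_I\le N+L/\bar p$.

Since $x_t$ is independent of the past and of the bag,
$$\mathbb Er_t\le\frac2n+\frac2{t-1}\Big(2\,\mathbb EN+\frac{10L}{\bar p}\Big).$$
Summing over $t$ gives $\rho\le2s+2+2q(2\,\mathbb EN+10L/\bar p)$. Now apply Lemma B.1 and $24qK\theta\le1/2$ to get $\rho=O(sq^2/p)$. This proves Theorem 5.3(b). ∎

For a finite class, take both union bounds over $h\in\mathcal H$ instead. Use $L=\ln(n|\mathcal H|)$, and let $b_h$ count the earlier records on which $h$ errs. For $t\ge2$, with probability at least $1-2/n$, every $h$ consistent with the bag satisfies
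$$\mathcal D(h\ne h^*)\le\frac{2N+10L/\bar p}{t-1}.$$
This radius is at least $1/n$. If $\vartheta\le m$, we obtain
$$\rho\le3+mq(2\,\mathbb EN+10L/\bar p).$$
With $p=p_0/m$ we have $12mqK\theta\le1/2$, so Lemma B.1 gives $\rho=O(m^2qL/p_0)$. This proves Theorem 5.4(b). ∎

### B.4 Comparison with OPT

Let $\mathrm{OPT}\le m$ and $p=p_0/m$. We show that, with high probability, no record wears out.

Redefine $\bar r_t$ using a $\bar p$-subsample of *all* earlier records, and put $Z=\sum_t\bar r_t$. A subsample of the stream is an i.i.d. sequence with an independent length of at most $n$. Hence $\bar p\,\mathbb EZ\le\mathrm{OPT}$, and $\mathbb EZ\le\mu$ for $\mu=m/\bar p$.

The partial sums of $Z$ exceed $2\mu$ with probability at most $1/2$. When they first do so, they are at most $3\mu$. Forgetting all records at that time only increases the later terms, and the later questions are still i.i.d. Repeating this argument gives $\Pr(Z>3\mu q)\le2^{-q}$.

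The difference $\Delta_i\varphi(R)$ is nonzero only if $R\setminus\{i\}$ fails to determine $x_t$. That has probability at most $r_t/(1-\pi_i)\le2r_t$. By Cauchy–Schwarz,
$$a_i\le W\pi_i^2\,\mathbb E|\Delta_i\varphi|^2\le30Wp^2r_t .$$
Up to and including the first round in which a record wears out, we have $r_t\le\bar r_t$. If $Z\le3\mu q$, then throughout this period
$$V_i\le90e^2qWp_0\le\frac1{2K}.$$

So unless $\chi$ alters a coordinate, the first worn record must have $M_i\le-1/2$ while $V_i\le1/(2K)$. The maximal inequality for the martingale $\exp(-KM_i-K^2V_i/2)$ bounds the probability of this by $e^{-K/4}$ per record. Therefore
$$\Pr(N>0)\le2^{-q}+n^2e^{-2K}+ne^{-K/4}\le1/n .$$
It follows that $\rho\le\mu+1=O(m^2/p_0)$. This proves Theorem 5.4(a). ∎

## C Lower Bounds

### C.1 An Overhead for Every Class

Take a realizable sequence of $\min(B,\lfloor n/k\rfloor)$ examples, each undetermined by its predecessors. Repeat each example $k$ times in a row, and pad the end of the stream with the first example.

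Consider a copy of any example other than the first. Replace its earlier copies by the first example. Its question is now undetermined, so the parser answers it with probability zero. Undo the replacements one at a time. By privacy, the parser answers it in the original stream with probability at most
$$\delta\sum_{j<k}e^{j\varepsilon}\le\delta e^{k\varepsilon}/\varepsilon\le1/2.$$
Summing over these copies proves Theorem 5.5(a). ∎

### C.2 A Quadratic Gap

**Construction.** Let $L=n^3$. The questions are *probes* $j\in[L]$ and *keys* $u\in\{0,1\}^L$. The class consists of the target $h^*\equiv0$ and hypotheses $h_1,\dots,h_L$. The hypothesis $h_j$ equals 1 exactly on probe $j$ and on the keys with $u_j=1$.

Put $\omega=1/(100\sqrt{n\ln n})$. For $b\in[0,1]^L$, define $\mathcal D_b$ as follows. With probability $\omega$, draw a key with independent bits $u_j\sim\mathrm{Bernoulli}(b_j)$. Otherwise draw a uniform probe. We choose $b$ uniformly at random.

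**The non-private cost is small.** Daniels (1945) showed that the empirical distribution function $H$ of independent uniform variables satisfies $\Pr(\sup_xH(x)/x\ge c)=1/c$ for $c\ge1$. So with probability at least $1/2$, for every $x$, at most a $2x$ fraction of the $b_j$ are at most $x$. Call such a vector $b$ *regular*.

Probe $j$ is determined once a key with $u_j=1$ has appeared. For regular $b$,
$$\mathrm{OPT}\le\omega n+\frac1L\sum_j\min\Big(n,\frac1{\omega b_j}\Big)\le\omega n+\frac2\omega(1+\ln n).$$
Also $\mathcal D_b(h_j\ne h^*)\ge\omega b_j$. Hence $\mathcal D_b(U_r)\le\omega+2r/\omega$, and $\vartheta\le\omega n+2/\omega$. These are the bounds claimed in the theorem.

**The private cost is large.** Condition on which rounds contain keys and on the probes in the other rounds. The probes are distinct except with probability at most $n^2/L$. Assume that they are, and let $k$ be the number of keys, denoted $u^1,\dots,u^k$.

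Let $A_t$ indicate that the parser answers the probe $j=j_t$ in round $t$, and put $g(x)=\mathbb E[A_t\mid b_j=x]$. If every key has bit $j$ equal to zero, both $h^*$ and $h_j$ agree with the past, and the parser must ask. Thus $g(x)\le kx$.

The value $b_j$ affects the run only through those $k$ bits, so
$$g'(x)=\mathbb E\Big[A_t\sum_i\frac{u^i_j-x}{x(1-x)}\ \Big|\ b_j=x\Big].$$
Put $w_{ij}=\mathbf 1[b_j\ge1/n]\,(u^i_j-b_j)/b_j$. Integration by parts gives
$$\mathbb EA_t\le\frac1n+g(1/n)+\int_{1/n}^1(1-x)g'(x)\,dx\le\frac{k+1}n+\sum_i\mathbb E[A_tw_{ij_t}].\tag{11}$$

Fix $i$, and let $Z_i=\sum_tA_tw_{ij_t}$, where the sum is over probe rounds. Then $|Z_i|\le n^2$. Rerun the parser with $u^i$ replaced by a fresh key drawn with the same $b$. Let $A'_t$ be the resulting indicators, and let $Z'_i=\sum_tA'_tw_{ij_t}$, with the original $w$.

Given $b$ and the $A'_t$, the variables $w_{ij_t}$ are independent and centered. Moreover $\mathbb Ew_{ij}^2=\int_{1/n}^1(1-x)x^{-1}dx\le\ln n$. Hence $\mathbb E|Z'_i|\le\sqrt{n\ln n}$.

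For fixed $b$, keys and replacement key, $|Z_i|$ is a bounded function of the other users' outputs. Privacy therefore gives
$$\mathbb E|Z_i|\le e\,\mathbb E|Z'_i|+n^{-2}\cdot n^2\le3\sqrt{n\ln n}+1 .$$

Sum (11) over the probe rounds and remove the conditioning. Count all key rounds, and all rounds of runs with a repeated probe, as answered. For large $n$, the expected number of answered questions is at most
$$2+\omega n\big(3+3\sqrt{n\ln n}\big)\le2+0.06\,n\le n/10 .$$
By Markov's inequality, with probability at least $4/5$ over $b$, the parser's cost on $\mathcal D_b$ is at least $n/2$. Since $b$ is regular with probability at least $1/2$, some regular $b$ has this property. This proves Theorem 5.5(b). ∎
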